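# The Window of Useful Repulsion: A Sharp Taper Threshold for Off-Policy Actor–Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

An off-policy learner can discard failed actions, suppress them at constant strength, or weight them by a power $\pi^\beta$ of their current probability. We determine which of these rules reach an optimal policy when parameters are shared. Among power-law weightings of positive and negative samples, convergence on all representable, fully covered problems holds exactly when positive samples are untapered and negative samples receive an exponent $0<\beta<1$. Under partial coverage, the upper edge becomes a coverage exponent $\sigma\le1$ of the negative data. Inside this window, a log-linear actor converges almost surely in every finite discounted MDP, from every initialization and with every constant step size. The features need only represent an optimal policy, and the critic may be learned on the same time scale. The guarantee extends with high probability to smooth networks of any depth whose hidden layers use a small constant rate, and to equal rates from a confident, correct start. With an exact critic and full coverage, the log-linear suboptimality is $\Theta(t^{-1/\beta})$. Every rule outside the window fails on a problem with at most two states.

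## 1. Introduction

A log of past behavior contains successes to imitate and failures to avoid. Huo et al. (2026) showed that reusing the failures can destabilize a policy, because an action that is already unlikely keeps being pushed away. Their method, Dynamic Remoteness-Aware Policy Optimization (DRPO), damps each negative update exponentially in the action's surprisal. Their guarantees concern stability in output coordinates with fixed advantages, and they leave the effect on reward to experiment. Their hierarchy of tail conditions also never penalizes a faster taper, so it cannot explain why negative samples should be kept at all. We therefore ask: how much repulsion does a learner need in order to become optimal?

The answer comes from a competition between two small forces. Suppose the policy errs with probability $\varepsilon$. Logged correct actions then have advantage of order $\varepsilon$. If there are several correct actions and the model cannot fit all of them, imitating them can pull the policy back toward error with a force of that order. Logged failures push the other way with a force of order $\varepsilon^\beta$. Repulsion wins when $\beta<1$. At $\beta=0$, however, failures that have already been eliminated keep consuming shared parameters.

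This local comparison does not prove convergence. The update is not a gradient field, and its mean can have suboptimal traps even inside the window. We show that the sampled algorithm leaves every such trap and is eventually held near optimality by the negative branch.

We make three contributions. **(1)** We prove global convergence of the tapered actor–critic without behavior probabilities, regularization, or any assumption that the actor's features represent value functions. **(2)** We prove a matching converse, so both the asymmetry of DRPO and the range of its exponent are forced. **(3)** We show that the same window stabilizes optimal behavior in deep networks, and we determine the terminal rate.

## 2. Related Work

**Weighting negative feedback.** Self-imitation learning keeps only positive advantages (Oh et al., 2018). AsymRE shifts the baseline (Arnal et al., 2025), and TOPR applies a truncated importance ratio to failures (Le Roux et al., 2025). Delightful policy gradient gates updates by advantage and surprisal (Osband, 2026). Mei and Osband (2026) analyze its on-policy tabular form and give a counterexample with shared parameters. Cao et al. (2026) derive necessary conditions for an optimal policy to be stationary under an off-policy update. Stationarity cannot locate our window, since the update vanishes at optimality for every $\beta>0$.

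**Global convergence under function approximation.** Zhang et al. (2022) prove optimality of an off-policy softmax actor–critic in the tabular case. Standard guarantees for shared parameters require accurate approximation of value functions (Agarwal et al., 2021; Fu et al., 2021; Chen et al., 2022). Mei et al. (2023) and Lin et al. (2025) replace this by ordering conditions in single-state bandits, the latter with arbitrary constant step sizes. Their examples show that representing the optimal policy is not sufficient for softmax policy gradient. We show that it is sufficient for the tapered off-policy update, in general MDPs.

**Proof techniques.** We use Novikoff's (1962) perceptron argument and state-dependent drift criteria (Meyn and Tweedie, 1994). Our radial gradient bound follows Lyu and Li (2020), and the finite-time comparison with frozen features is in the spirit of lazy training (Chizat et al., 2019).

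## 3. Problem Setup

### 3.1 Signed Updates with a Live Critic

Consider a finite MDP with states $\mathcal S$, a set $\mathcal A$ of $K$ actions, transitions $P$, rewards $r\in[0,1]$, and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$ and $\mathcal X=\mathcal S\times\mathcal A$. A pair $x=(s,a)$ is *suboptimal* if $\Delta(x)=V^*(s)-Q^*(x)>0$, and we assume that such a pair exists. Optimal actions need not be unique. Writing $\pi_\theta(x)=\pi_\theta(a\mid s)$, define
$$
\operatorname{gap}(\theta)=\|V^*-V^{\pi_\theta}\|_\infty,\qquad
\varepsilon(\theta)=\max_{x:\Delta(x)>0}\pi_\theta(x).
$$

The policy is a softmax with logits $\langle u,\psi_\xi(x)\rangle$, where $\theta=(u,\xi)$ consists of an output layer and hidden parameters. We assume that $\psi_\xi(x)$ is $C^2$ in $\xi$, and that it and its first two derivatives grow at most polynomially. This allows any depth, tanh or GELU activations, softmax attention, and regularized layer normalization.

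Given a critic $Q$, let
$$
\widehat A(s,a)=Q(s,a)-\sum_b\pi_\theta(b\mid s)Q(s,b),\qquad \widehat A^\pm=\max\{\pm\widehat A,0\}.
$$
The *remoteness* of $x$ is $D_\theta(x)=-\log\pi_\theta(x)$. An **actor step** draws $x$ independently from a fixed distribution $\nu$ and sets
$$
\theta\leftarrow\theta+\eta\,\widetilde A(x)\,\Gamma\,\nabla\log\pi_\theta(x),\qquad \Gamma=\operatorname{diag}(I,\kappa I),
$$
where
$$
\widetilde A=e^{-\zeta D}\widehat A^+-\omega(D)\widehat A^-,\qquad
\omega(D)=\alpha e^{-\beta[D-\tau]_+}.
\tag{1}
$$
Here $\eta>0$ is a constant step size and $\kappa\in[0,1]$ is the relative rate of the hidden layers. The case $\kappa=0$ is a log-linear policy. A *rule* is a choice of $\zeta,\alpha,\beta,\tau\ge0$.

| Weighting | Parameters |
|---|---|
| Positive-only | $\zeta=0,\ \alpha=0$ |
| Uncontrolled or globally scaled | $\zeta=0,\ \alpha>0,\ \beta=0$ |
| Truncated ratio on failures, uniform data | $\zeta=0,\ \alpha=\beta=1,\ \tau=\log K$ |
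| Importance weighting, uniform data | $\zeta=\alpha=\beta=1,\ \tau=0$ |
| DRPO with rate $\lambda$ and scale $c$ | $\zeta=0,\ \alpha=1,\ \beta=\lambda/c$ |

We allow two critics. With the **exact critic**, every step is an actor step and $Q=Q^{\pi_\theta}$. With the **incremental critic**, $Q$ starts anywhere in $[0,H]^{\mathcal X}$, and a fair coin chooses between an actor step and a critic step. A critic step draws $x$ uniformly and, for a constant $h\in(0,1]$, sets
$$
Q(x)\leftarrow(1-h)Q(x)+h\Big[r(x)+\gamma\sum_{s',b}P(s'\mid x)\pi_\theta(b\mid s')Q(s',b)\Big].
$$
For a frozen dataset, $r$ and $P$ may be taken to be its empirical rewards and transitions. In both cases $Q$ stays in $[0,H]^{\mathcal X}$.

### 3.2 Representability and Coverage

Let $\phi=\psi_{\xi_0}$ denote the initial features.

**Assumption 3.1 (A logged optimal policy is representable).** There are a vector $w$ and optimal actions $a^*(s)$ with $\nu(s,a^*(s))>0$ such that
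$$
\langle w,\phi(s,a^*(s))-\phi(s,a)\rangle\ge\mathbf 1\{\Delta(s,a)>0\}\quad\text{for all }s,a.
$$

When $\nu$ has full support, this is equivalent to $\inf_u\operatorname{gap}(u,\xi_0)=0$. In one direction, scale $w$. In the other, take $u$ with $\varepsilon<1/K$, let $a^*(s)$ be a most likely action, and rescale $u$. No log-linear method can therefore succeed under a weaker condition on the features.

**Assumption 3.2 (Negative coverage of order $\sigma\in(0,1]$).** The set $\mathcal N=\{x:\Delta(x)>0,\ \nu(x)>0\}$ is nonempty, and for some $C_0$,
$$
\varepsilon(\theta)\le C_0\max_{x\in\mathcal N}\pi_\theta(x)^\sigma\quad\text{for all }\theta.
$$

Full support gives $\sigma=1$. Smaller $\sigma$ permits errors that never appear in the log. For example, with fixed features it suffices that each suboptimal action has features $\sigma\phi(s,a)+(1-\sigma)\phi(s,b)$ for some $(s,a)\in\mathcal N$ at the same state and some action $b$.

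## 4. The Convergence Window

### 4.1 Global Convergence and Its Converse

We say that a rule lies **in the window** if
$$
\zeta=0,\qquad \alpha>0,\qquad 0<\beta<\sigma.
$$

**Theorem 4.1 (Convergence inside the window).** Suppose Assumptions 3.1 and 3.2 hold and the rule lies in the window. For either critic, every $\eta>0$, and every initial output layer, the following hold.

**Log-linear policy.** If $\kappa=0$, then $\operatorname{gap}(\theta_t)\to0$ almost surely.

**Neural policy.** For each $\delta>0$ there is $\kappa_0>0$ such that, for every constant $\kappa\le\kappa_0$, we have $\operatorname{gap}(\theta_t)\to0$ with probability at least $1-\delta$.

The neural statement imposes representability only at initialization. The hidden layers are trained forever, and their displacement is not assumed to stay small.

**Theorem 4.2 (Failure outside the window).** Fix $\sigma\in(0,1]$ and a bounded weight $\omega\ge0$. In each case below there is an instance satisfying Assumptions 3.1 and 3.2, with at most two states, $\gamma=0$, an exact critic, and features independent of $\xi$, on which the stated failure occurs for every $\eta>0$.

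**Persistent repulsion.** If $\zeta=0$ and $\inf\omega>0$, then $\operatorname{gap}(\theta_t)\to1$ almost surely from every initialization.

**Insufficient repulsion.** If $\zeta=0$ and $\omega(D)=O(e^{-\sigma D})$, then $\limsup_t\operatorname{gap}(\theta_t)>0$ almost surely from every initialization.

**Tapered attraction.** If $\zeta>0$, then from some initialization the gap exceeds $1/2$ forever with probability at least $1/2$.

These cases exhaust the rules (1) outside the window. In particular, **DRPO converges on all representable, fully covered log-linear problems if and only if $0<\lambda/c<1$**. The proofs are in Appendices A.4 and A.6.

### 4.2 Stability and Terminal Rate

Near an optimal policy, the hidden layers need not be slow.

**Theorem 4.3 (Stability for deep networks).** Suppose Assumption 3.2 holds and the rule lies in the window. Suppose every most likely action of $(u_0,\xi_0)$ is optimal, at every state. Start from $(Tu_0,\xi_0)$, with the critic initialized at that policy's action values. For each $\eta>0$ there are $C,c>0$ such that, for all $T\ge1$ and $\kappa\in[0,1]$,
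$$
\Pr\big(\operatorname{gap}(\theta_t)\to0\big)\ge1-Ce^{-cT}.
$$

The first two cases of Theorem 4.2 hold from every initialization. Both edges of the window are therefore sharp for this local statement too.

**Proposition 4.4 (Terminal rate).** Use the exact critic. In the log-linear case of Theorem 4.1, almost surely
$$
\max_{x\in\mathcal N}\pi_{\theta_t}(x)=\Theta(t^{-1/\beta}),\qquad
\operatorname{gap}(\theta_t)=O(t^{-\sigma/\beta}).
$$
For any fixed $b<\sigma/\beta$, the neural case of Theorem 4.1 and Theorem 4.3 also hold with the conclusion $\operatorname{gap}(\theta_t)=O(t^{-b})$.

(Proofs: Appendices A.3 and A.5.) With full coverage, the log-linear gap is $\Theta(t^{-1/\beta})$. Huo et al. found this exponent for one isolated suppressed action. Here it governs the reward of the whole coupled system. The gap is summable, whereas constant-step softmax policy gradient has an $\Omega(1/t)$ lower bound (Mei et al., 2020).

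## 5. Why the Window Works

Throughout this section, the rule lies in the window.

### 5.1 Sampling Removes Suboptimal Traps

**Proposition 5.1 (The aggregate field can be trapped).** There is a representable three-action bandit with full coverage on which the flow $\dot u=\mathbb E_\nu[\widetilde A\,\nabla_u\log\pi]$ keeps $\operatorname{gap}>1/2$ from an open set of initializations.

**Lemma 5.2 (Capture).** Let $\kappa=0$ and suppose Assumption 3.1 holds. For each $\delta\in(0,1)$, the sampled algorithm reaches
$$
\mathcal T_\delta=\{\operatorname{gap}\le\delta,\ \|Q-Q^{\pi_\theta}\|_\infty\le\delta\}
$$
in expected time at most $C_\delta(1+\|u_0\|^2)$.

(Proofs: Appendices A.6 and A.1.) From any state, some bounded sequence of draws either reaches $\mathcal T_\delta$ or rewards a very remote action. Rewarding such an action reduces $\|u\|^2$ substantially, and the taper limits how quickly negative updates can rebuild it.

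### 5.2 Repulsion Protects an Accurate Policy

Define
$$
L(\theta)=\sum_{x\in\mathcal N}\nu(x)\Delta(x)\pi_\theta(x)^\beta,\qquad
d=\|Q-Q^*\|_\infty,\qquad
\Lambda=\sqrt{1+\|\theta\|^2}.
$$
Assumption 3.2 gives
$$
\varepsilon\le CL^{\sigma/\beta},
\tag{2}
$$
which is $o(L)$ as $L\to0$ because $\beta<\sigma$.

We treat two regimes together. In the *frozen regime*, $\kappa=0$, derivatives are taken in $u$, and $\chi=1$. In the *trained regime*, $\kappa\in[0,1]$ and $\chi=\Lambda^k$. We fix $k\ge1$ large enough that, in both regimes,
$$
\|\nabla\log\pi_\theta(x)\|\le C\chi,\qquad \|\nabla^2\log\pi_\theta(x)\|\le C\chi^2.
\tag{3}
$$
For the exact critic, set $p=2$ and $Z=0$. For the incremental critic, fix $p\ge2$ with $|\mathcal X|\big(\tfrac{1+\gamma}2\big)^p\le\tfrac12$, and set $Z=\sum_x|Q(x)-Q^*(x)|^p$.

**Lemma 5.3 (Joint drift).** Suppose Assumption 3.2 holds. In either regime, for each $m\ge0$ there are $M\ge1$ and $\iota,c>0$, independent of $\kappa$, such that
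$$
U_m=\Lambda^m\big(L^{p-1}+M\chi^{4p-2}Z\big)
$$
satisfies
$$
\mathbb E[U_m'-U_m\mid\theta,Q]\le-c\Lambda^m\chi^{-2}(L^p+d^p)
\tag{4}
$$
whenever
$$
\chi^6(L+d)\le\iota\quad\text{and}\quad\chi^4\varepsilon\le\iota L.
\tag{5}
$$
A prime denotes the value after one step.

(Proof: Appendix A.2.) The factor $\Lambda^m$ shows that the error shrinks faster than any fixed power of the parameter norm grows. This controls the growing Jacobian of a deep network.

## 6. Conclusion

Under shared parameters, negative feedback must fade, but more slowly than the probability of error. Within the power-law family, this condition and untapered attraction are together necessary and sufficient for convergence on all representable problems.

The global guarantee is asymptotic. Our bound on $C_\delta$ is a tower of exponentials whose height grows with $|\mathcal S|$, and we do not quantify $\kappa_0$. We do not show that hidden layers discover a representation that is missing at initialization. The critic is tabular and uses expected backups, and reciprocal tapers remain unclassified. Finding conditions under which capture takes polynomial time is the main open problem.

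## Appendix A. Proofs

**Proof map.** Sections A.1 and A.2 prove the two lemmas. Section A.3 turns the drift bound into stability, and Section A.4 combines stability with capture. Section A.5 derives the rates, and Section A.6 gives the counterexamples.

Constants $C,c>0$ may change between lines. They may depend on the instance, $\xi_0$, the rule, $\eta$, $h$, $m$, and $\delta$, but not on the current state, $t$, or $\kappa$. We repeatedly use the maximal inequality $\Pr(\sup_tX_t\ge y)\le\mathbb EX_0/y$ for nonnegative supermartingales.

Two identities are used throughout. The Bellman equations give
$$
(V^*-V^\pi)(s)=\sum_a\pi(a\mid s)\Big[\Delta(s,a)+\gamma\sum_{s'}P(s'\mid s,a)(V^*-V^\pi)(s')\Big].
\tag{6}
$$
Hence $\Delta_{\min}\varepsilon\le\operatorname{gap}\le KH^2\varepsilon$, where $\Delta_{\min}$ is the least positive value of $\Delta$. Linearity of the logits in $u$ gives
$$
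\langle u,\nabla_u\log\pi_\theta(s,a)\rangle=\operatorname{Ent}(\pi_\theta(\cdot\mid s))-D_\theta(s,a),
\tag{7}
$$
where the entropy lies in $[0,\log K]$.

### A.1 Proof of Lemma 5.2

**Radial inequality.** With $\kappa=0$, scores and steps are uniformly bounded. Since $\sup_{D\ge0}D\omega(D)<\infty$, identity (7) shows that an actor step on $x$ satisfies
$$
\|u'\|^2-\|u\|^2\le C_1-2\eta\widehat A^+(x)D_\theta(x).
\tag{8}
$$
Each step changes each remoteness by at most a constant $C_2$. Each available draw, meaning a step type together with a pair, has probability at least some $q>0$.

**A steering sequence.** Fix a starting state with output layer $\bar u$ and a level $R\ge0$. Put $a_0=(1-\gamma)\delta/2$. Construct a sequence of draws by repeating the following round.

1. With the incremental critic, sweep through $\mathcal X$ until $\|Q-Q^\pi\|_\infty\le a_0/2$. Each sweep contracts this error by the factor $1-h(1-\gamma)$, so a bounded number of sweeps suffices.
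2. If $\operatorname{gap}\le\delta$, stop. The state is in $\mathcal T_\delta$.
3. Otherwise choose $s$ maximizing $V^*-V^\pi$, and take an actor step on $x=(s,a^*(s))$. If $D_{\bar u}(x)>R$, stop after this step.

In step 3,
$$
Q^\pi(x)-V^\pi(s)\ge(V^*-V^\pi)(s)-\gamma\operatorname{gap}\ge(1-\gamma)\delta,
$$
so $a_0\le\widehat A(x)\le H$. Identity (6) also gives $\sum_a\pi(a\mid s)\Delta(s,a)\ge(1-\gamma)\delta$. Since $\Delta\le H$, suboptimal actions at $s$ have total probability at least $(1-\gamma)^2\delta$. By Assumption 3.1, the score $g=\nabla_u\log\pi(x)$ satisfies
$$
\langle w,g\rangle\ge(1-\gamma)^2\delta.
$$
If the round does not stop, concavity of $\log\pi(x)$ in $u$ gives
$$
\langle g,u-\bar u\rangle\le\log\pi_u(x)-\log\pi_{\bar u}(x)\le R.
$$
After $n$ such rounds, therefore,
$$
\langle w,u-\bar u\rangle\ge cn,\qquad \|u-\bar u\|^2\le Cn(1+R).
$$
Cauchy–Schwarz yields $n\le C(1+R)$. The whole sequence thus has length at most an integer $\ell(R)\le C(1+R)$ that does not depend on the starting state.

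**Separating scales.** Set $R_0=0$, $\ell_j=\ell(R_j)$, and
$$
R_{j+1}=R_j+C_2\ell_j+\frac{C_1\ell_j+1}{2\eta a_0q^{\ell_j}},\qquad 0\le j\le|\mathcal S|.
$$
Divide time into blocks as follows. At the start of a block, one of the $|\mathcal S|+1$ disjoint intervals $(R_j,R_{j+1}]$ contains none of the numbers $D(s,a^*(s))$. Choose the first such $j$, and let the block last $\ell_j$ steps. The block begins with the steering sequence for level $R_j$ with probability at least $q^{\ell_j}$.

If that sequence stops in step 2, the block visits $\mathcal T_\delta$ with probability at least $q^{\ell_j}$. On every outcome, $\|u\|^2$ increases by at most $C_1\ell_j$.

If it stops in step 3, its last pair had initial remoteness above $R_j$, and hence above $R_{j+1}$. When that pair is updated, $\widehat A^+\ge a_0$ and $D\ge R_{j+1}-C_2\ell_j$. Summing (8), the expected change in $\|u\|^2$ over the block is at most
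$$
C_1\ell_j-2\eta a_0q^{\ell_j}(R_{j+1}-C_2\ell_j)\le-1.
$$

Let $\ell=\max_j\ell_j$ and $J=(C_1\ell+1)q^{-\ell}$. In both cases, until the first visit, the nonnegative quantity
$$
(\|u\|^2+J)\,\mathbf 1\{\mathcal T_\delta\text{ not yet visited}\}
$$
decreases in conditional expectation by at least one per block. The expected hitting time is therefore at most $\ell(\|u_0\|^2+J)$. ∎

### A.2 Proof of Lemma 5.3

Assume (5) with $\iota$ small. Then $L$, $d$, and $\varepsilon$ are small, and $\varepsilon\le L$.

**The actor field.** For every pair,
$$
|\widehat A(x)+\Delta(x)|\le2d+KH\varepsilon.
$$
Thus each $x\in\mathcal N$ has $\widehat A(x)<0$ and $D(x)>\tau$. With $\bar\alpha=\alpha e^{\beta\tau}$, this gives
$$
\widetilde A(x)=-\bar\alpha\Delta(x)\pi(x)^\beta+O(d+\varepsilon).
$$
Every other logged pair is optimal and has $\widetilde A=O(d+\varepsilon)$. By (3),
$$
\mathbb E_\nu[\widetilde A\,\nabla\log\pi]=-\frac{\bar\alpha}{\beta}L\,\nabla\log L+O\big(\chi(d+\varepsilon)\big),\qquad
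\|\theta'-\theta\|\le C\chi(L+d).
\tag{9}
$$

**The gradient does not degenerate.** Let $G=\|\Gamma^{1/2}\nabla\log L\|$, so that $G\ge\|\nabla_u\log L\|$. The vector $\nabla\log L$ is $\beta$ times a convex combination of the scores of pairs in $\mathcal N$. Each such pair has $\beta D(x)\ge\log(1/L)-C$. Hence (7) gives
$$
G\ge\frac{\log(1/L)-C}{\Lambda}.
\tag{10}
$$
For small $\iota$, this implies $G\ge2m/\Lambda$. In the trained regime it also implies $G\ge c/\chi$.

In the frozen regime we need the latter bound uniformly in $u$. The numbers $\langle u,\phi(s,b)-\phi(s,a)\rangle$ have finitely many possible sign patterns. For each pattern, fix a vector $v$ realizing it, scaled so that all its nonzero inner products have absolute value at least one. These finitely many vectors have bounded norm.

Take the $v$ for the current pattern and any $(s,a)\in\mathcal N$. Actions no more likely than $a$ have total probability at most $K\varepsilon$. Every other action $b$ has $\langle v,\phi(s,b)-\phi(s,a)\rangle\ge1$. Therefore
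$$
-\langle v,\nabla_u\log\pi(s,a)\rangle\ge1-C\varepsilon\ge\tfrac12.
$$
Averaging over $\mathcal N$ gives $G\ge c$. Thus $G\ge c/\chi$ in both regimes.

**Actor steps.** Put $Y=\Lambda^mL^{p-1}$. Since $\|\nabla\log\Lambda\|\le1/\Lambda$,
$$
\langle\nabla\log Y,\Gamma\nabla\log L\rangle\ge(p-1)G^2-\frac{mG}{\Lambda}\ge\frac{G^2}{2}\ge c\chi^{-2}.
$$
By (3), the gradient and Hessian of $\log Y$ are $O(\chi)$ and $O(\chi^2)$. By (5) and (9), the step has length at most $C\iota\chi^{-5}$, so $\Lambda$, $\chi$, and $Y$ change by bounded factors along it. Taylor's theorem and (5) give
$$
\begin{aligned}
\frac{\mathbb E[Y'-Y]}{Y}
&\le-cL\chi^{-2}+C\chi^2(d+\varepsilon)+C\chi^4(L+d)^2\\
&\le\chi^{-2}(-cL+C\chi^4d).
\end{aligned}
$$
Multiplying by $Y$ and applying Young's inequality,
$$
\mathbb E[Y'-Y]\le\Lambda^m\chi^{-2}\big(-cL^p+C(\chi^4d)^p\big).
\tag{11}
$$
For the exact critic, $d\le\operatorname{gap}\le C\varepsilon$, so $\chi^4d\le C\iota L$. This proves (4) in that case.

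**Critic steps.** Each backup target is within $\gamma d+KH\varepsilon$ of $Q^*$. Splitting according to whether $KH\varepsilon\le(1-\gamma)d/2$ shows that
$$
(\gamma d+KH\varepsilon)^p\le\Big(\frac{1+\gamma}2\Big)^pd^p+C\varepsilon^p.
$$
By convexity of $|\cdot|^p$, the choice of $p$, and $Z\ge d^p$,
$$
\mathbb E[Z'-Z]\le\frac h{|\mathcal X|}\Big(|\mathcal X|(\gamma d+KH\varepsilon)^p-Z\Big)\le-cd^p+C\varepsilon^p.
$$

**Combining the steps.** A critic step leaves $\theta$ unchanged. An actor step leaves $Z\le|\mathcal X|d^p$ unchanged and multiplies $\Lambda^m\chi^{4p-2}$ by at most $1+C\iota$. Averaging over the coin and using $\chi^4\varepsilon\le\iota L$,
$$
\mathbb E[U_m'-U_m]\le\Lambda^m\chi^{-2}\Big[-(c-CM\iota^p)L^p-\big(M(c-C\iota)-C\big)(\chi^4d)^p\Big].
$$
Choose $M$ large and then $\iota$ small. Since $\chi\ge1$, inequality (4) follows. ∎

### A.3 Absorption and Proof of Theorem 4.3

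**Lemma A.1 (Absorption).** Take $m=0$ in the frozen regime, or any sufficiently large $m$ in the trained regime. There is $U_*\in(0,1]$, independent of $\kappa$, with the following property. From a state where $U_m=y\le U_*$, with probability at least $1-y/U_*$, the value $U_m$ never exceeds $U_*$ and $L+d\to0$. The same holds for every smaller positive $U_*$.

*Proof.* If $U_m\le U_*\le1$, then
$$
L+d\le C(U_*\Lambda^{-m})^{1/p}.
$$
For the exact critic, this uses $d\le C\varepsilon\le CL$. Inequality (2) gives $\varepsilon/L\le CL^{\sigma/\beta-1}$. In the trained regime, take $m\ge6kp$ with $m(\sigma/\beta-1)\ge4kp$. In either regime, (5) then holds when $U_*$ is small, and $\Lambda^m\chi^{-2}\ge1$.

By Lemma 5.3, $U_m$ stopped when it first exceeds $U_*$ is a nonnegative supermartingale. The probability of stopping is at most $y/U_*$. Summing (4) shows that the sum of $L_t^p+d_t^p$ before stopping has finite expectation. Hence $L+d\to0$ almost surely on the event of never stopping. ∎

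By (2) and (6), $L\to0$ implies $\operatorname{gap}\to0$.

At the initialization of Theorem 4.3, the quantities $\varepsilon$, $L$, and $d$ are exponentially small in $T$, while $\Lambda=O(T)$. Thus $U_m\le Ce^{-cT}$, and Lemma A.1 proves the theorem. ∎

### A.4 Proof of Theorem 4.1

**Log-linear policy.** On $\mathcal T_\delta$, we have $L\le C\delta^\beta$ and $d\le2\delta$. For small $\delta$, this set is therefore contained in $\{U_0\le U_*/2\}$, regardless of $\|u\|$.

By Lemma 5.2, $\mathcal T_\delta$ is reached almost surely from every state. By Lemma A.1, each visit has probability at most $1/2$ of being followed by an exit from $\{U_0\le U_*\}$. The strong Markov property shows that almost surely some visit is followed by no exit. Hence $L+d\to0$ and $\operatorname{gap}\to0$.

**The error beats every power of the norm.** Continue with $\kappa=0$, and fix $m\ge0$. Since $L+d\to0$, the frozen version of (5) holds from some random time onward. For each deterministic $t_0$, start $U_m$ at time $t_0$ and stop it when (5) first fails. Summing (4) and taking a countable union over $t_0$ gives
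$$
\sum_t\Lambda_t^m(L_t^p+d_t^p)<\infty\quad\text{almost surely}.
$$
Because $m$ is arbitrary,
$$
\Lambda_t^n(L_t+d_t)\to0\quad\text{almost surely for every }n.
\tag{12}
$$

**Neural policy.** Now take $U_m$ and $U_*$ from the trained regime of Lemma A.1, and let $\delta\in(0,1)$. By (12), this $U_m$ tends to zero along the $\kappa=0$ trajectory. Choose a deterministic time $t_1$ at which $U_m<\delta U_*/2$ with probability at least $1-\delta/2$.

There are finitely many sequences of draws of length $t_1$, and their probabilities do not depend on $\kappa$. For each sequence, the resulting state is continuous in $\kappa$. The same probability bound therefore holds for all $\kappa\le\kappa_0$, for some $\kappa_0>0$. From time $t_1$ on, Lemma A.1 adds a failure probability of at most $\delta/2$. ∎

### A.5 Proof of Proposition 4.4

**Log-linear policy.** Once $L$ is small, (9) and $d\le C\varepsilon$ show that $1/L$ has bounded increments and
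$$
\mathbb E\Big[\frac1{L'}-\frac1L\Big]=\frac{\eta\bar\alpha}{\beta}\|\nabla_u\log L\|^2+O\Big(\frac\varepsilon L+L\Big).
$$
By (2), (3), and the bound $G\ge c$ of Section A.2, this drift lies between two positive constants. Apply the strong law for bounded martingale differences to the steps at which $L$ is small. Since $L\to0$, these are all but finitely many steps, so $1/L_t=\Theta(t)$ almost surely. The claims follow because $L$ is comparable to $\max_{\mathcal N}\pi^\beta$ and $\operatorname{gap}\le CL^{\sigma/\beta}$.

**Neural policy.** We may assume $b>0$. Put $b'=b\beta/\sigma<1$. Choose $m$ large enough that Lemma A.1 applies and $\rho=1+2k/m$ satisfies $b'<1/\rho$. Decrease $U_*$ so that the trained version of Lemma 5.3 also applies to $U_0=L$ on $\{U_m\le U_*\}$. On this set $\Lambda^mL\le1$, so $\chi^{-2}\ge L^{2k/m}$.

Count time from the application of Lemma A.1, and let $X_t=L_t\mathbf 1\{\text{no exit by time }t\}$. Then
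$$
\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t-cX_t^{1+\rho}.
$$
Jensen's inequality gives $\mathbb EX_t=O(t^{-1/\rho})$. The maximal inequality now yields
$$
\Pr\Big(\sup_{t\ge2^i}X_t>2^{-ib'}\Big)\le C2^{-i(1/\rho-b')}.
$$
By Borel–Cantelli, $L_t=O(t^{-b'})$ almost surely on the event of no exit. Hence $\operatorname{gap}(\theta_t)=O(t^{-b})$ on that event. ∎

### A.6 Proofs of Theorem 4.2 and Proposition 5.1

Full support implies Assumption 3.2 for every $\sigma\le1$.

**Persistent repulsion.** Take two states. At state $i$, one action has reward 1 and feature $f_i$, and the other has reward 0 and feature $0$. Let $f_1=(1,0)$ and $f_2=(-1,1)$. The vector $w=(1,2)$ verifies Assumption 3.1. Give each pair at state 1 probability $(1-\delta)/2$, and each pair at state 2 probability $\delta/2$.

Let $V_i=(1+e^{-\langle u,f_i\rangle})^{-1}$. The two updates at state $i$ are $\eta(1-V_i)^2f_i$ and $\eta\omega V_i^2f_i$. Since $\inf\omega>0$, the sum $(1-V_i)^2+\omega V_i^2$ lies in a fixed interval $[c,C]$ with $c>0$. The drift of $\langle u,f_2\rangle$ is thus at most
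$$
\frac\eta2\big(-(1-\delta)c+2\delta C\big),
$$
which is negative for a small $\delta$ independent of $\eta$. The increments are bounded, so $\langle u_t,f_2\rangle\to-\infty$ almost surely. Hence $V_2\to0$.

**Insufficient repulsion.** Suppose $\omega(D)\le C_\omega e^{-\sigma D}$ with $C_\omega\ge1$, and put $B=C_\omega/\sigma$. Take one state with the following actions and scalar features. The last action is included only if $\sigma<1$.

| Action | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Reward | 1 | 1 | 0 | 0 | 0 |
| Feature | $1$ | $-B$ | $1-1/\sigma$ | $-B$ | $0$ |
| $\nu$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ | $0$ |

Assumption 3.1 holds with $w=1$. Assumption 3.2 holds because $\pi_5=\pi_3^\sigma\pi_1^{1-\sigma}\le\pi_3^\sigma$.

Exactly one wrong action has feature $0$, and the other wrong actions have negative features. As $u\to\infty$, the value therefore satisfies $1-V=e^{-u}(1+o(1))$, and the mean feature tends to 1. The four possible increments of $u$ are as follows.

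- Action 1 gives $o(e^{-u})$, because its score tends to zero.
- Action 2 gives $-\eta(B+1)e^{-u}(1+o(1))$.
- Action 3 has remoteness $u/\sigma+o(1)$ and gives a value in $[0,\eta Be^{-u}(1+o(1))]$.
- Action 4 gives $O(e^{-\sigma(B+1)u})=o(e^{-u})$.

Hence
$$
\mathbb E[e^{u'}-e^u]\le-\eta/4+o(1)\le-\eta/8
$$
for $u$ above some $u_1\ge0$. Since $e^u>0$, the time to enter $\{u\le u_1\}$ has finite expectation from every starting point. This set is therefore visited infinitely often almost surely. On it,
$$
\frac{1-V}{V}\ge\frac{1+e^{-Bu}}{e^u+e^{-Bu}}\ge e^{-u_1},
$$
so the gap is bounded away from zero at every visit.

**Tapered attraction.** Take one state with rewards $(1,\tfrac12,0)$, scalar features $(-B,1,0)$, uniform $\nu$, and $B=3/\zeta$. Assumption 3.1 holds with $w=-1/B$. For $u>0$,
$$
V=\tfrac12-\tfrac12(\pi_3-\pi_1)<\tfrac12.
$$
For large $u$, action 2 increases $u$ by
$$
\eta\,\pi_2^\zeta\,\frac{\pi_3-\pi_1}2\,\big(\pi_3+(B+1)\pi_1\big)\ge\frac\eta4e^{-2u}.
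$$
Action 3 does not decrease $u$, since its advantage and its score are both negative. Action 1 decreases $u$ by at most $\eta(B+1)\pi_1^\zeta\le\eta(B+1)e^{-3u}$.

Thus $e^{-u_t}$ is a supermartingale while $u_t$ stays above some $u_1>0$. Starting from $u_1+1$, the probability of ever falling to $u_1$ or below is at most $e^{-1}<1/2$. This completes the proof of Theorem 4.2. ∎

**Proof of Proposition 5.1.** Use the last bandit with $B=1$, the given rule, and $\nu=(\delta,\tfrac{1-\delta}2,\tfrac{1-\delta}2)$. At $u=1$, action 2 contributes positively to the mean field, action 3 contributes nonnegatively, and action 1 contributes $O(\delta)$. For small $\delta$, the field is positive at $u=1$. Every trajectory that starts above 1 therefore stays above 1, where $V<1/2$. ∎
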